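\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Conformal predictive intervals in survival analysis with exponentially small coverage error: a complex re-sampling approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Piao, Ning and Shen (2024) proposed a bootstrap conformal interval for a right-censored survival time. They showed that its coverage tends to the nominal level when censoring is independent of the covariates or follows a Cox model. Later bounds on the coverage error of such intervals decay as a power of the sample size $n$. We show that the optimal error is $e^{-\Theta(n)}$. The upper bound is two-sided and holds for every working model, with the censoring coefficients and baseline hazard unknown. It is attained by a bootstrap with complex weights whose first moment is one and whose higher moments vanish. The resulting interval equals an ordinary inverse-weighted interval with probability $1-O(n^{-1/2})$. The lower bound applies to every consistent calibration rule, even under independent censoring. We extend the method so that coverage is at least nominal at every sample size, and, separately, so that the exponential rate holds if either the censoring time or the failure time follows a Cox model.
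\end{abstract}

\section{Introduction}

Conformal prediction turns a fitted regression model into a predictive interval whose average coverage does not depend on the model being right. This is attractive in cancer prognosis, where a patient asks for a range of plausible survival times and the available models are approximations. Registry data, however, are right-censored. Calibration then rests on the observed failures, weighted by the inverse of an estimated censoring distribution, and the error in that estimate passes into the coverage probability.

Qin et al.\ (2024) calibrate a working survival model by re-sampling from this weighted distribution. Their Theorems 2 and 3 state that the coverage is $1-\alpha+o(1)$, first for independent censoring and then for site-specific or Cox censoring. We ask how small the $o(1)$ term can be made.

Theorem 1 below gives an interval with coverage $1-\alpha+O(e^{-cn})$, although the censoring distribution can be estimated only at rate $n^{-1/2}$. Theorem 2 shows that no consistent calibration rule has worst-case error below $e^{-14n}$ for large $n$. In particular, exact coverage, which is available for uncensored data, is unattainable. Theorems 3 and 4 add finite-sample validity and double robustness, respectively, at the same rate.

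Section 2 reviews earlier work, Section 3 presents the method and the two main theorems, and Section 4 treats the extensions. Regularity conditions and proofs are in the Appendix.

\section{Preliminaries}

\subsection{Traditional and conformal predictive intervals}

In a regular parametric model, a plug-in predictive interval typically has coverage error of order $n^{-1}$. Beran (1990) reduced this error by adjusting the nominal level with the bootstrap. Such adjustments can be iterated, and each round gains a fixed power of $n$ (Hall and Martin, 1988). The model for the outcome must be correct.

A conformal interval $\cC$ needs no such model (Vovk et al., 2005). With uncensored exchangeable data, its randomised version satisfies $P\{T_{n+1}\in\cC(X_{n+1})\}=1-\alpha$. The probability is over the data, the new subject and the randomisation. We use this notion of coverage throughout, and call its distance from $1-\alpha$ the coverage error.

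\subsection{Conformal inference for survival data}

Cand\`es et al.\ (2023) and Gui et al.\ (2024) construct lower predictive bounds when all censoring times are recorded. For general right censoring, Yi et al.\ (2025) bound the loss of coverage by the estimation error of the weights. In the related bound of Yang and Zhao (2026), this loss is $O_p(n^{-1/2})$ for Kaplan--Meier weights. Holmes and Marandon (2024) obtain finite-sample validity with no assumption on censoring, but their coverage need not approach the nominal level.

Doubly robust methods were developed by Sesia and Svetnik (2025), Farina et al.\ (2025), Si and Qiu (2026), Wang et al.\ (2026) and Mao (2026). A typical bound in this literature holds conditionally on the data and consists of a term of order $n^{-1/2}$ and a product of two estimation errors. For covariate-dependent censoring estimated by a Cox model, we know of no earlier two-sided bound on the coverage error that is smaller than every power of $1/n$.

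\subsection{Bias removal}

Our construction borrows several ideas. Stefanski (1989) added imaginary Gaussian noise to estimate an analytic function of a normal mean without bias. Poisson sampling and polynomial approximation are standard tools for reducing bias; see Wu and Yang (2016). The moment sequence $1,1,0,0,\ldots$ is the formal ``singleton umbra'' of Di Nardo and Senato (2006). Nacu and Peres (2005) linked analyticity to exponentially fast exact simulation. We realise the singleton moments by a bounded complex random variable and use it as a bootstrap weight in the Cox estimating equations.

\section{Complex bootstrap conformal predictive intervals}

Let $T$ be the failure time, $C$ the censoring time, $X$ the covariates and $\tau$ the end of follow-up. We observe $n$ independent copies of $O=(Y,\delta,X)$, where $Y=\min(T,C,\tau)$ and $\delta=\one\{T\wedge\tau\le C\}$. We write $P$ for the law of $(X,T,C)$ and for the induced law of $O$. The times $T$ and $C$ are independent given $X$, and
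\begin{equation}\label{cox}
G(t\mid x)=P(C\ge t\mid X=x)=\exp\{-\Lambda(t)e^{\gamma^\top z}\},\qquad 0\le t\le\tau .
\end{equation}
Here $z=z(x)\in\mathbb R^d$ is a known bounded function of $x$, while $\gamma$ and the continuous function $\Lambda$ are unknown. The case $d=0$ is independent censoring. No model is assumed for $(X,T)$.

Let $\widehat S(t\mid x)$ be any working survival function, fitted on separate data and regarded as fixed. Define the score and its distribution function by
\[
U(x,t)=\widehat S(t\wedge\tau\mid x),\qquad H(u)=P\{U(X,T)\le u\}.
\]
To break ties, give every subject, including the new one, an independent uniform variable, counted as part of $X$, and order scores lexicographically. Then $H$ takes every value in $(0,1)$. As in Qin et al.\ (2024), the interval is determined by two thresholds:
\begin{equation}\label{int}
\cC(x)=\{t:\ L<U(x,t)\le R\}.
\end{equation}
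If it contains $\tau$, it is unbounded above. Its coverage is $E\{H(R)-H(L)\}_+$. So for a given level $a$ we need a threshold $\widehat u_a$ for which $EH(\widehat u_a)$ is very close to $a$.

We write the usual estimators as functions of a measure $\mu$ on the observations $(y,\delta,x)$. Put $s_\mu^{(j)}(t,g)=\int\one\{y\ge t\}z^{\otimes j}e^{g^\top z}d\mu$ for $j=0,1,2$. Let $\gamma_\mu$ be a root of the partial likelihood score
\[
\Psi_\mu(g)=\int(1-\delta)\Big\{z-\frac{s^{(1)}_\mu(y,g)}{s^{(0)}_\mu(y,g)}\Big\}d\mu ,
\]
and set
\begin{equation}\label{H}
\Lambda_\mu(t)=\int\frac{(1-\delta)\one\{y<t\}}{s^{(0)}_\mu(y,\gamma_\mu)}\,d\mu,\qquad
H_\mu(u)=\int\frac{\delta\,\one\{U(x,y)\le u\}}{G_\mu(y\mid x)}\,d\mu ,
\end{equation}
where $G_\mu(t\mid x)=\exp\{-\Lambda_\mu(t)e^{\gamma_\mu^\top z}\}$. At the empirical measure these are the Cox, Breslow and inverse-weighted estimators. The formulas also make sense for complex $\mu$; no complex conjugates are taken.

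Let $w=2e^{\mathrm i\Theta}$, where $\Theta$ has density $(1+\cos\vartheta)/(2\pi)$ on $(-\pi,\pi)$. Direct integration gives
\begin{equation}\label{w}
Ew=1,\qquad Ew^k=0\quad(k\ge2).
\end{equation}
Given a sample of size $2m$, put it in random order, and draw $N\sim\mathrm{Poisson}(m)$ and independent copies $w_i$ of $w$. The \emph{complex bootstrap measure} is
\[
\mu^*(A)=\frac1m\sum_{i=1}^N w_i\one\{O_i\in A\}.
\]
It is available unless $N>2m$. By \eqref{w}, terms with a repeated observation vanish from the expectation of any polynomial in $\mu^*$. These are the terms that make plug-in estimators biased.

Split the data into folds $\cD_1,\cD_2,\cD_3$ of sizes $n_1,n_2,n_3$. Fix a number $B\ge1$ of replicates, a step $0<h\le\alpha(1-\alpha)/4$ and a level $a\in[2h,1-2h]$.

\begin{itemize}
\item[]{\bf Step 1.} With $P_1$ the empirical measure of $\cD_1$, compute the ordinary Cox estimate $\widehat\gamma$ and the function $H_{P_1}$. Choose $u_-,u_0,u_+$ to minimise $|H_{P_1}(u)-b|$, to within $1/n_1$, for $b=a-h,\ a,\ a+h$, respectively.
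\item[]{\bf Step 2.} Draw $B$ complex bootstrap measures from $\cD_2$. For each, find $\gamma_{\mu^*}$ by Newton's method started at $\widehat\gamma$, and truncate $a-\re H_{\mu^*}(u_0)$ to $[-h/2,h/2]$. Call the average $\widehat e$.
\item[]{\bf Step 3.} Draw $B$ complex bootstrap measures from $\cD_3$ and fit them in the same way. Truncate
\[
\re\frac1{H_{\mu^*}(u_+)-H_{\mu^*}(u_0)}\quad\text{and}\quad\re\frac1{H_{\mu^*}(u_0)-H_{\mu^*}(u_-)}
\]
to $[0,2/h]$. Call the averages $\widehat r_+$ and $\widehat r_-$.
\item[]{\bf Step 4.} Let $\widehat u_a$ equal $u_+$ with probability $\widehat r_+\max(\widehat e,0)$, equal $u_-$ with probability $\widehat r_-\max(-\widehat e,0)$, and equal $u_0$ otherwise.
\item[]{\bf Step 5.} Report \eqref{int} with $L=\widehat u_{\alpha/2}$ and $R=\widehat u_{1-\alpha/2}$.
\end{itemize}
A replicate contributes zero if $N>2m$, if Newton's method does not converge, or if a denominator vanishes. If the fit in Step 1 does not exist, its outputs are arbitrary.

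Let $\cP_K$ be the class of laws satisfying (C.1)--(C.4) in the Appendix with constant $K$. These conditions require $P(Y=\tau)\ge1/K$, $|\gamma|\le K$, and partial likelihood information at least $1/K$. The procedure does not use $K$.

\medskip
\noindent{\bf Theorem 1.} \emph{Let $n_*=\min(n_1,n_2,n_3)$. There are $M,c>0$, depending only on $K,d,h$, such that for every $P\in\cP_K$, every working model, every $B\ge1$ and every $a\in[2h,1-2h]$,
\begin{equation}\label{main1}
|EH(\widehat u_a)-a|\le Me^{-cn_*},\qquad
P(\widehat u_a\ne u_0)+E|H(\widehat u_a)-a|\le Mn_*^{-1/2}.
\end{equation}
The interval of Step 5 satisfies}
\begin{equation}\label{main2}
\big|P\{T_{n+1}\in\cC(X_{n+1})\}-(1-\alpha)\big|\le Me^{-cn_*}.
\end{equation}

Folds proportional to $n$ give error $O(e^{-cn})$. The first bound in \eqref{main1} treats each tail separately, so it also covers one-sided bounds. The second shows that the correction rarely changes the plug-in interval; when it does, a tail level moves by $h$. With $n_2=n_3=\lfloor n/\log n\rfloor$, the error is $O(e^{-cn/\log n})$, and with probability tending to one the interval is the plug-in interval based on $n-o(n)$ observations.

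For the converse, a \emph{calibration rule} is any choice of $(L,R)$ in \eqref{int} from $n$ observations, possibly randomised. Call a sequence of rules \emph{consistent at} $P$ if $H(L)\to\alpha/2$ and $H(R)\to1-\alpha/2$ in probability under $P$. Some such requirement is needed, because reporting the whole line with probability $1-\alpha$, and the empty set otherwise, has exact coverage.

\medskip
\noindent{\bf Theorem 2.} \emph{Let $d\ge0$, $K\ge\max(8,2d)$ and $0<\alpha<1$. There are a Cox working model and a law $P_0\in\cP_K$ such that every sequence of calibration rules consistent at $P_0$ satisfies
\[
\sup_{P\in\cP_K}\big|P\{T_{n+1}\in\cC(X_{n+1})\}-(1-\alpha)\big|\ge e^{-14n}
\]
for all large $n$. The supremum may be restricted to laws under which $C$ is independent of $(X,T)$.}

\medskip
By \eqref{main1}, our rule is consistent at every $P\in\cP_K$. Thus the best coverage error that can be guaranteed over all working models is $e^{-\Theta(n)}$, under both independent and Cox censoring.

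\section{Several extensions}

\subsection{Coverage of at least $1-\alpha$ at every sample size}

The error in \eqref{main2} may have either sign. We can force it to be conservative, without knowing $K$, by paying for a preliminary test in the manner of Berger and Boos (1994).

Use four folds of size $\lfloor n/4\rfloor$ and take $h=\alpha(1-\alpha)/8$. For an integer $k\ge1$, say that test $k$ passes if the empirical measure of the extra fold satisfies (C.3) and (C.4) with constant $2k$. The Appendix gives a bound $\pi_k=M_ke^{-c_kn}$ on its error probabilities. Let $\epsilon_k$ be the right side of \eqref{main2} for $\cP_{4k}$, and put $\sigma_k=\epsilon_k+\sum_{j\le k}\pi_j$. Let $\widehat k$ be the first test that passes. If there is none, or if $\sigma_{\widehat k}>\alpha/2$, report the whole line. Otherwise run Steps 1--5 with $\alpha-\sigma_{\widehat k}$ in place of $\alpha$.

\medskip
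\noindent{\bf Theorem 3.} \emph{For every $n\ge4$, every working model and every law satisfying only (C.1) and (C.2), this interval has coverage at least $1-\alpha$. On each $\cP_K$ its coverage is at most $1-\alpha+Me^{-cn}$, where $M,c>0$ depend only on $K,d,\alpha$.}

\medskip
The first assertion needs no positivity condition and no bound on $\gamma$ or $\Lambda$. The procedure uses constants from our proofs, so its interest is mainly theoretical.

\subsection{Double robustness}

To protect against failure of \eqref{cox}, we use the augmented estimator of Robins and Rotnitzky (1992), which Farina et al.\ (2025) applied to calibration. Fit a Cox model for $T$ by the formulas of Section 3, with $\delta\one\{y<\tau\}$ in place of $1-\delta$. Call its survival function $S_\mu(t\mid x)$; it need not be related to $\widehat S$. Let $t_u(x)=\inf\{t\in[0,\tau]:U(x,t)\le u\}$. Put $Q_\mu(t,x;u)=S_\mu(t\vee t_u(x)\mid x)/S_\mu(t\mid x)$, with $Q_\mu=0$ if the set is empty. In Steps 1--3, replace $H_\mu(u)$ by
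\begin{equation}\label{dr}
H_\mu(u)+\int\Big\{\frac{(1-\delta)Q_\mu(y,x;u)}{G_\mu(y\mid x)}-\int_{[0,y)}\frac{Q_\mu(t,x;u)}{G_\mu(t\mid x)}e^{\gamma_\mu^\top z}\,d\Lambda_\mu(t)\Big\}d\mu .
\end{equation}

\noindent{\bf Theorem 4.} \emph{Assume (C.1) and (C.3)--(C.5). If at least one of $C$ and $T$ follows a Cox model in $z(X)$ on $[0,\tau)$, conditionally on $X$, then all conclusions of Theorem 1 hold for this procedure.}

\subsection{Remaining survival time}

For a patient alive at a fixed time $c_L<\tau$, Qin et al.\ (2024) use the score $\widehat S(t\mid x)/\widehat S(c_L\mid x)$. Take this score, evaluated at $t\wedge\tau$, and let $H$ be its distribution function given $T>c_L$. Restrict the integral for $H_\mu(u)$ in \eqref{H} to $y>c_L$, and divide it by $\int\delta\one\{y>c_L\}G_\mu(y\mid x)^{-1}d\mu$.

\medskip
\noindent{\bf Corollary 1.} \emph{With these changes, Theorem 1 holds for the coverage conditional on $T_{n+1}>c_L$.}

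\section{Concluding remarks}

Estimating the censoring distribution has an unavoidable cost in average coverage, but under independent or Cox censoring the cost is exponentially small. Both bounds come from leaving the set of probability distributions. The upper bound evaluates the estimator at complex measures, and the lower bound evaluates the coverage at signed ones.

The exponential rate concerns average coverage; given the data, our bound is of order $n^{-1/2}$. Unlike the procedure of Qin et al.\ (2024), ours splits the sample, which is what permits an arbitrary working model. The constants in the two exponents do not match, and we have not studied numerical performance. Nonparametric dependence of both hazards on continuous covariates is outside our results.

\appendix
\section*{Appendix}

\subsection*{A.1 Regularity conditions}

The conditions are of the type used by Andersen and Gill (1982); their numbering is unrelated to that of Qin et al.\ (2024). Write $\cI_\mu(g)=-\partial\Psi_\mu(g)/\partial g$.
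\begin{itemize}
\item[(C.1)] $T$ and $C$ are independent given $X$, the conditional law of $C$ has no atom in $[0,\tau)$, and $|z(x)|\le1$.
\item[(C.2)] Model \eqref{cox} holds.
\item[(C.3)] $P(Y=\tau)\ge1/K$.
\item[(C.4)] $\Psi_P$ has a real root $\gamma_P$ with $|\gamma_P|\le K$, and the eigenvalues of $\cI=\cI_P(\gamma_P)$ are at least $1/K$. This is void if $d=0$.
\item[(C.5)] The conditional law of $T$ has no atom in $[0,\tau)$, and (C.4) also holds for the failure-time score of Section 4.2.
\end{itemize}
For a probability measure, $\Psi$ is the gradient of a concave function, so a real root with nonsingular information is the only real root. Under (C.1)--(C.3), for bounded $f$ and $Z=z(X)$,
\[
E\{(1-\delta)f(Y,Z)\}=\int_0^\tau E\big[\one\{Y\ge t\}f(t,Z)e^{\gamma^\top Z}\big]\,d\Lambda(t).
\]
Hence $\Psi_P(\gamma)=0$, and on $\cP_K$ we have $\gamma_P=\gamma$, $\Lambda_P=\Lambda$ and $H_P=H$.

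Below, $M$ and $c$ are positive constants that depend only on $K,d,h$ and may change from line to line.

\subsection*{A.2 Two lemmas}

Let $\|\nu\|$ be the total variation norm of a complex measure. Put $\|\nu\|_*=\sup_{f\in\mathcal F}|\int f\,d\nu|$, where $\mathcal F$ consists of the entries of the integrands defining
\[
s_P^{(j)}(t,\gamma_P)\ \ (j\le2),\qquad\Psi_P(\gamma_P),\qquad\cI_P(\gamma_P),\qquad\Lambda_P(t),\qquad H_P(u),
\]
for all $t\le\tau$ and all $u$. Since $s_P^{(0)}(t,\gamma_P)\ge e^{-K}/K$, these functions are bounded by $M$. Thus $\|\nu\|_*\le M\|\nu\|$.

Each of the finitely many families in $\mathcal F$ is a fixed function times indicators of nested sets. It is therefore a VC-subgraph class of bounded index, and remains so after multiplication by the real or imaginary part of $w$. For a bounded class of this kind, the expected uniform deviation of an average of $N$ observations is $O(N^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply the bounded differences inequality given $N$, and use $Ew=1$ and the Poisson tail bounds for $N/m$. For $0<s\le1$ this gives
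\begin{equation}\label{conc}
\begin{gathered}
P(\|P_1-P\|_*>s)\le Me^{-cn_1s^2},\qquad P(\|\mu^*-P\|_*>s)\le Me^{-cms^2},\\
P(N>2m)\le e^{-cm}.
\end{gathered}
\end{equation}
In the proofs we extend each fold to an infinite independent sequence, so that $\mu^*$ is always defined.

For $\rho>0$ let $\cN=\{\mu:\|\mu\|\le16,\ \|\mu-P\|_*\le\rho\}$. Call a map $\theta:\cN\to\mathbb C$ \emph{regular} if it has the following properties.
\begin{itemize}
\item[(R1)] $\theta(P)$ is real, $|\theta(P)|\le M$, and $|\theta(\mu)-\theta(P)|\le M\|\mu-P\|_*$.
\item[(R2)] For every $\nu$, the function $\zeta\mapsto\theta(P+\zeta\nu)$ is holomorphic on any open disc centred at zero on which $P+\zeta\nu\in\cN$.
\item[(R3)] Its $k$th Taylor coefficient at zero is $\theta_k(\nu)=\int f_k\,d\nu^{\otimes k}$, where $f_k$ is bounded, measurable and does not depend on $\nu$.
\end{itemize}
No bound on the growth of $f_k$ with $k$ is required.

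\medskip
\noindent{\bf Lemma 1.} \emph{Let $\theta$ be regular and $0<\rho'\le\rho/3$. Let $\widehat\theta$ be a random variable with $|\widehat\theta|\le M$ that equals $\re\theta(\mu^*)$ on $\cE=\{N\le2m,\ \|\mu^*-P\|_*\le\rho'\}$. Then $|E\widehat\theta-\theta(P)|\le Me^{-cm}$, with constants that also depend on $\rho$ and $\rho'$.}

\medskip
\noindent\emph{Proof.} Let $f$ be a bounded function of $k$ observations. Expand $\int f\,d(\mu^*)^{\otimes k}$ as a sum over $k$-tuples of indices. By \eqref{w}, a tuple with a repeated index has mean zero. Hence
\[
E\int f\,d(\mu^*)^{\otimes k}=\frac{E\{N(N-1)\cdots(N-k+1)\}}{m^k}\int f\,dP^{\otimes k}=\int f\,dP^{\otimes k}.
\]
Put $\nu=\mu^*-P$. In the expansion of $\nu^{\otimes k}$, every product of copies of $\mu^*$ and $P$ has mean $P^{\otimes k}$, and the signs sum to zero. So $E\theta_k(\nu)=0$ for $k\ge1$, and $V_J=\sum_{k=0}^J\theta_k(\nu)$ has mean exactly $\theta(P)$ for every $J$.

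On $\cE$ we have $\|\nu\|\le5$, so $P+\zeta\nu\in\cN$ for $|\zeta|<3$. By (R1), $\theta$ is bounded on $\cN$. Cauchy's inequality gives $|\theta_k(\nu)|\le M2^{-k}$, and therefore
\[
|\theta(\mu^*)-V_J|\le M2^{-J}\quad\text{on }\cE .
\]
For arbitrary $\nu$, we have $P+\zeta\nu\in\cN$ when $|\zeta|<c/\|\nu\|$. Thus $|\theta_k(\nu)|\le M(\|\nu\|/c)^k$, and $|V_J|\le M^{J+1}(1+2N/m)^J$ always. For $J\le m/4$,
\[
E(1+2N/m)^{2J}\le Ee^{4JN/m}=\exp\{m(e^{4J/m}-1)\}\le e^{8J}.
\]
The Cauchy--Schwarz inequality and \eqref{conc} now give
\[
|E\widehat\theta-\theta(P)|\le E|\widehat\theta-\re V_J|\le M2^{-J}+M^{J+1}P(\cE^c)^{1/2}\le M2^{-J}+M^{J+1}e^{-cm}.
\]
The constants do not depend on $J$. Take $J=\lfloor\varepsilon m\rfloor$ with $0<\varepsilon\le1/4$ and $\varepsilon\log M\le c/2$. \qed

\noindent{\bf Lemma 2.} \emph{Assume (C.1), (C.3) and (C.4). There are $r,\rho>0$, depending only on $K$ and $d$, with the following properties. For $\mu\in\cN$, the score $\Psi_\mu$ has a unique root $\gamma_\mu$ in the complex ball $|g-\gamma_P|\le r$. This root lies within $r/4$ of $\gamma_P$, and Newton's method converges to it from any start within $r/4$ of $\gamma_P$. The entries of $\gamma_\mu$, and the maps $\Lambda_\mu(t)$, $G_\mu(t\mid x)^{\pm1}$ and $H_\mu(u)$, are regular, uniformly in $t,x,u$.}

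\medskip
\noindent\emph{Proof.} We repeatedly use the inequality
\begin{equation}\label{dec}
\Big|\int f'\,d\mu-\int f\,dP\Big|\le16\sup|f'-f|+\|\mu-P\|_*\qquad(f\in\mathcal F,\ \mu\in\cN).
\end{equation}
For $|g-\gamma_P|\le r\le1$ it gives
\[
\sup_{t\le\tau}|s_\mu^{(j)}(t,g)-s_P^{(j)}(t,\gamma_P)|\le M(|g-\gamma_P|+\|\mu-P\|_*).
\]
So $|s_\mu^{(0)}(t,g)|\ge c$ when $r$ and $\rho$ are small. A second use of \eqref{dec} gives
\[
|\Psi_\mu(\gamma_P)|\le M\|\mu-P\|_*,\qquad|\cI_\mu(g)-\cI|\le M(|g-\gamma_P|+\|\mu-P\|_*),
\]
with the operator norm for matrices. Choose $r$, and then $\rho$, so that $|\mathrm{Id}-\cI^{-1}\cI_\mu(g)|\le1/5$ on the ball and $|\cI^{-1}\Psi_\mu(\gamma_P)|\le r/5$. Then $g\mapsto g+\cI^{-1}\Psi_\mu(g)$ maps the ball into itself and contracts by the factor $1/5$. Its unique fixed point $\gamma_\mu$ satisfies
\[
|\gamma_\mu-\gamma_P|\le\tfrac54|\cI^{-1}\Psi_\mu(\gamma_P)|\le\min(r/4,\ M\|\mu-P\|_*).
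\]

A Newton step multiplies $g-\gamma_\mu$ by $\cI_\mu(g)^{-1}\{\cI_\mu(g)-\bar\cI\}$, where $\bar\cI$ is the average of $\cI_\mu$ on the segment from $\gamma_\mu$ to $g$. This matrix has norm at most $(5/4)(2/5)=1/2$. The iterates therefore stay within $r/2$ of $\gamma_\mu$, hence in the ball, and converge.

Property (R1) for $\Lambda_\mu$, $G_\mu^{\pm1}$ and $H_\mu$ follows in turn from \eqref{dec}.

For (R2), start the contraction at $\gamma_P$ with $\mu=P+\zeta\nu$. Every iterate is holomorphic in $\zeta$, and the convergence is uniform, so the limit is holomorphic. The other maps are formed from it by exponentials, products, quotients with denominators bounded away from zero, and integrals of uniformly bounded holomorphic functions. They are holomorphic too.

For (R3), say that a power series in $\zeta$ has \emph{kernel form} if its coefficients are as in (R3). We allow auxiliary arguments, such as $t$ or an observation, in which each kernel must be jointly measurable and bounded. Sums and products preserve kernel form. So do exponentials, and reciprocals when the constant term is bounded away from zero: the coefficient of order $k$ is then a finite combination of products of coefficients whose orders add to $k$. Integration of an auxiliary observation against $P+\zeta\nu$ also preserves kernel form.

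Let $g_k$ be the $k$th coefficient of $\gamma_{P+\zeta\nu}$, so that $g_0=\gamma_P$. For $k\ge1$, the coefficient of $\zeta^k$ in the score equation gives
\[
\cI g_k=\text{the coefficient of }\zeta^k\text{ in }\Psi_{P+\zeta\nu}\Big(\sum_{j<k}g_j\zeta^j\Big).
\]
By induction, $\gamma_{P+\zeta\nu}$ has kernel form. The closure properties then give (R3) for the remaining maps. \qed

\subsection*{A.3 Proofs of Theorem 1 and Corollary 1}

By enlarging $M$, we may assume that $n_*$ exceeds any given constant. Let $\cE_1=\{\|P_1-P\|_*\le\rho_1\}$ for a small constant $\rho_1\le\rho$. By \eqref{conc}, $P(\cE_1^c)\le Me^{-cn_*}$. On $\cE_1$, the root $\gamma_{P_1}$ of Lemma 2 is real, because the contraction preserves real vectors. Its information is nonsingular, so it equals $\widehat\gamma$. In particular, $|\widehat\gamma-\gamma_P|\le r/4$.

Since $H$ takes the value $b$, the threshold $u$ chosen for $b$ in Step 1 satisfies, on $\cE_1$,
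\begin{equation}\label{pilot}
|H(u)-b|\le2\sup_v|H_{P_1}(v)-H(v)|+n_1^{-1}\le M\|P_1-P\|_*+n_1^{-1}\le h/8,
\end{equation}
if $\rho_1$ is small enough.

Condition on $\cD_1$, with $\cE_1$ holding, and write $E_1$ for the conditional expectation. Put
\[
e_0=a-H(u_0),\qquad D_+=H(u_+)-H(u_0),\qquad D_-=H(u_0)-H(u_-).
\]
Then $|e_0|\le h/8$ and $D_\pm\in[3h/4,5h/4]$. After $\rho$ is reduced by an amount depending on $h$, the three maps
\[
a-H_\mu(u_0),\qquad\{H_\mu(u_+)-H_\mu(u_0)\}^{-1},\qquad\{H_\mu(u_0)-H_\mu(u_-)\}^{-1}
\]
are regular. Their values at $P$ are $e_0$, $1/D_+$ and $1/D_-$, which lie inside the truncation intervals and at distance at least $c$ from their ends.

Take $\rho'$ small in Lemma 1. On its event $\cE$, Newton's method returns the root of Lemma 2, and by (R1) no truncation occurs. Lemma 1 thus applies to each replicate, with $m=n_2/2$ or $n_3/2$. Averaging over replicates,
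\[
|E_1\widehat e-e_0|\le Me^{-cn_*},\qquad|D_\pm E_1\widehat r_\pm-1|\le Me^{-cn_*}.
\]
The probabilities in Step 4 lie in $[0,1]$ because of the truncation, and at most one of them is nonzero. Given $\cD_1$, the variable $\widehat e$ is independent of $(\widehat r_+,\widehat r_-)$. Therefore
\begin{align*}
E_1H(\widehat u_a)&=H(u_0)+D_+(E_1\widehat r_+)\,E_1\max(\widehat e,0)-D_-(E_1\widehat r_-)\,E_1\max(-\widehat e,0)\\
&=H(u_0)+E_1\widehat e+O(e^{-cn_*})=a+O(e^{-cn_*}).
\end{align*}
Averaging over $\cD_1$ and adding $P(\cE_1^c)$ proves the first bound in \eqref{main1}.

On $\cE_1\cap\cE$, a replicate in Step 2 has modulus at most $|e_0|+M\|\mu^*-P\|_*$, and it never exceeds $h/2$. Integrating \eqref{conc} and using \eqref{pilot} gives $E|e_0|+E|\widehat e|\le Mn_*^{-1/2}$. The second bound in \eqref{main1} follows, since
\[
P(\widehat u_a\ne u_0)\le(2/h)E|\widehat e|,\qquad|H(\widehat u_a)-a|\le|e_0|+\one\{\widehat u_a\ne u_0\}.
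\]

Finally, on $\cE_1$, \eqref{pilot} gives $H(R)-H(L)\ge1-\alpha-9h/4>0$. So the coverage differs from $EH(R)-EH(L)$ by at most $P(\cE_1^c)$. This proves \eqref{main2}.

For Corollary 1, add the integrands of the new numerator and denominator at $P$ to $\mathcal F$. Both maps are regular by the argument of Lemma 2. The denominator at $P$ is $P(T>c_L)\ge1/K$. Hence the ratio is regular for small $\rho$ and equals $H(u)$ at $P$, and the proof above applies. \qed

\subsection*{A.4 Proof of Theorem 2}

We show that the coverage is essentially a polynomial in the parameters of a submodel. We then extrapolate to signed measures that have the same observed law but different failure laws.

Rescale time so that $\tau=3$. Let $X$ be independent of $(T,C)$. It has a component $X_0$ uniform on $(0,1)$ and, if $d\ge1$, an independent component $Z$ uniform on $\{\pm d^{-1/2}\}^d$. Take $\widehat S(t\mid x)=\exp\{-A(t)e^{x_0}\}$, where $A$ is a cumulative hazard with $A=1$ on $[1,2]$ and $A(3)=e$. Then $\log(-\log U)$ is uniform on $(0,1)$ given $T\in(1,2)$, and uniform on $(1,2)$ given $T=3$. Let $\kappa_0$ and $\kappa_1$ be the probabilities that these two score laws give to $(L,R]$, averaged over the randomisation of the rule. They are functions of the data with values in $[0,1]$.

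Fix $v\in[1/2,2/3]$ and $0<\eta<1/3$. For $(p,q,\lambda)\in[0,1/2]^3$, let $T$ have density $p$ on $(1,1+v)$, density $q$ on $(1+v,2)$, and mass
\[
\psi=1-pv-q(1-v)
\]
at $3$. Independently, let $C$ be uniform on $(0,1)$ with probability $1/2$, uniform on $(1+v,1+v+\eta)$ with probability $\lambda/2$, and equal to $3$ otherwise. These laws lie in $\cP_K$, since $\gamma=0$, $P(Y=\tau)\ge1/8$, and for $d\ge1$ the information is $P(\delta=0)\mathrm{Id}/d$ with $P(\delta=0)\ge1/2$. Let $P_0$ be the law with $(p,q,\lambda)=(1/4,1/4,0)$.

Let $\Pi_{p,q,\lambda}$ be the product of the law of $X$ and the measure on $(Y,\delta)$ with these five parts:
\begin{center}
\begin{tabular}{ll}
censored uniformly on $(0,1)$ & mass $1/2$\\
failure in $(1,1+v)$ & density $p/2$\\
censored uniformly on $(1+v,1+v+\eta)$ & mass $\lambda(1-pv)/2$\\
failure in $(1+v,2)$ & density $(1-\lambda)q/2$\\
$Y=3$, $\delta=1$ & mass $(1-\lambda)\psi/2$.
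\end{tabular}
\end{center}
A true observation can be coupled to one from $\Pi_{p,q,\lambda}$ so that they agree unless $T\in(1+v,1+v+\eta)$, an event of probability at most $\eta$. The table defines a signed measure for all real $(p,q,\lambda)$, and
\[
\Phi(p,q,\lambda)=\int\{\kappa_0+\psi(\kappa_1-\kappa_0)\}\,d\Pi_{p,q,\lambda}^{\otimes n}-(1-\alpha)
\]
is a polynomial of degree at most $n+1$ in each variable. If $\Delta$ is the supremum in the theorem, then $|\Phi|\le\Delta+n\eta$ on $[0,1/2]^3$.

By the extremal property of Chebyshev polynomials, a polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $|2x|^k$ at any real $x$ with $|x|\ge1$. Passing from a subinterval of $[0,4]$ of length $1/2$ to all of $[0,4]$ thus costs at most a factor $30^k$. Applying this to each variable gives
\[
|\Phi|\le30^{3n+3}(\Delta+n\eta)\quad\text{on }[0,4]^3.
\]

Consider the points $(1/v,1/v,0)$ and $(1/v,2/v,1/2)$. At both, $1-pv=0$. The values of $\psi$ are $-(1-v)/v$ and $-2(1-v)/v$, and the table shows that the two measures $\Pi$ coincide. Define
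\[
\chi(s)=\int(\kappa_1-\kappa_0)\,d\Pi_{s,s,0}^{\otimes n}.
\]
This is a polynomial of degree at most $n$ that depends on neither $v$ nor $\eta$, and
\[
\Phi(1/v,1/v,0)-\Phi(1/v,2/v,1/2)=\frac{1-v}{v}\,\chi(1/v).
\]
Here $(1-v)/v\ge1/2$. Letting $\eta\to0$ and varying $v$ gives $|\chi|\le4\cdot30^{3n+3}\Delta$ on $[3/2,2]$. One more extrapolation gives
\begin{equation}\label{low}
|\chi(1/4)|\le30^{4n+4}\Delta .
\end{equation}

Now $\chi(1/4)=E_{P_0}(\kappa_1-\kappa_0)$. Under $P_0$, the failures in $(1,2)$ occupy the top quarter of the score distribution. Consistency gives $E\kappa_0\to(1-2\alpha)_+$ and $E(\kappa_0+3\kappa_1)/4\to1-\alpha$. Hence $\chi(1/4)\to\frac43\min(\alpha,1-\alpha)>0$. Since $30^4<e^{14}$, the theorem follows from \eqref{low}. \qed

\subsection*{A.5 Proof of Theorem 3}

We first show that, among laws satisfying (C.1) and (C.2), test $k$ has exponentially small error. That is, some $\pi_k=M_ke^{-c_kn}$ bounds the probability that it fails when $P\in\cP_k$, and the probability that it passes when $P\notin\cP_{4k}$.

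Hoeffding's inequality settles the part of the test concerning (C.3), and with it the case $P(Y=\tau)<1/(4k)$. Otherwise let $P'$ be the empirical measure of the extra fold. For a probability measure and real $g$, the derivatives of $\Psi(g)$ and $\cI(g)$ are integrals of second and third central moments of vectors in the unit ball. So both functions are Lipschitz with an absolute constant. Apply \eqref{conc} and \eqref{dec} with each point of a finite grid in place of $\gamma_P$. For any fixed $\varepsilon>0$ this gives
\[
\sup_{g\in\mathbb R^d,\ |g|\le4k}\big\{|\Psi_{P'}(g)-\Psi_P(g)|+|\cI_{P'}(g)-\cI_P(g)|\big\}\le\varepsilon,
\]
outside an event whose probability is exponentially small, uniformly in $P$.

Suppose that one of $P,P'$ satisfies (C.4) with constant $k'\in\{k,2k\}$. If $\varepsilon$ is small in terms of $k$, the other has information at least $1/(2k')$ on a ball of radius $c/k\le1$ about that root. Its score at the centre has norm at most $\varepsilon$. By strong concavity it has a root in the ball, and so it satisfies (C.4) with constant $2k'$. This proves both error bounds.

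Now fix $P$, and put
\[
\mathcal K=\{k:P\notin\cP_{4k},\ \sigma_k\le\alpha/2\},\qquad\bar\pi=\sum_{k\in\mathcal K}\pi_k.
\]
The partial sum up to any $k\in\mathcal K$ is at most $\sigma_k$, so $\bar\pi\le\alpha/2$. Also $P(\widehat k\in\mathcal K)\le\bar\pi$.

Outside the event $\{\widehat k\in\mathcal K\}$, either the whole line is reported or $P\in\cP_{4\widehat k}$. In the second case $\widehat k$ exceeds every element of $\mathcal K$, because the classes increase. Theorem 1, applied given the extra fold, then bounds the miscoverage by $\alpha-\sigma_{\widehat k}+\epsilon_{\widehat k}\le\alpha-\bar\pi$. In the first case the miscoverage is zero. The total miscoverage is therefore at most $\bar\pi+(\alpha-\bar\pi)=\alpha$.

For the upper bound, let $P\in\cP_K$, where we may take $K$ to be an integer. Then $\widehat k\le K$ except with probability $\pi_K$, and $\max_{k\le K}\sigma_k\le Me^{-cn}$. The bound now follows from \eqref{main2}, whose constants are the same for all levels in $[\alpha/2,\alpha]$. \qed

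\subsection*{A.6 Proof of Theorem 4}

Write \eqref{dr} as $\int f_{\mu,u}\,d\mu$. It suffices to show that this map is regular, uniformly in $u$, and equals $H(u)$ at $P$. The argument of Section A.3 then applies.

Lemma 2 did not use (C.2). It therefore applies to both Cox fits, once the integrands for the failure-time fit are added to $\mathcal F$. Each of the three terms of $f_{P,u}$ is bounded and monotone in $u$, so its subgraphs are nested. Adding these families, and their sum, to $\mathcal F$ preserves \eqref{conc}.

The maps $Q_\mu$ are regular. The inner integral in \eqref{dr} is, by \eqref{H}, an integral against $\mu$. Thus (R2) and (R3) follow from the closure properties in Lemma 2. For (R1), note that $\Lambda_\mu$ has total variation at most $M$. Replacing the inner integrand by its value at $P$ therefore costs at most $M\|\mu-P\|_*$. That value is bounded, continuous and monotone in $t$. Integration by parts shows that replacing $\Lambda_\mu$ by $\Lambda_P$ then costs at most $M\sup_t|\Lambda_\mu(t)-\Lambda_P(t)|$. Hence $\sup|f_{\mu,u}-f_{P,u}|\le M\|\mu-P\|_*$, and \eqref{dec} gives (R1).

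It remains to check the usual double robustness identity. Let $W=\one\{U(X,T)\le u\}$, and on $[0,\tau)$ put
\[
d\mathcal M(t)=d\one\{Y\le t,\delta=0\}-\one\{Y>t\}e^{\gamma_P^\top Z}d\Lambda_P(t).
\]
By (C.1), $\Lambda_P$ is continuous, so $\delta/G_P(Y\mid X)=1-\int d\mathcal M(t)/G_P(t\mid X)$. Therefore
\[
f_{P,u}(O)=W+\int\frac{Q_P(t,X;u)-W}{G_P(t\mid X)}\,d\mathcal M(t).
\]
If the censoring model is correct, $\mathcal M$ is a martingale given $(X,T)$, and the integral has mean zero. If the failure model is correct, the identification in Section A.1, applied to failures, gives $Q_P(t,X;u)=E(W\mid X,T>t)$. Moreover, $d\mathcal M(t)$ is $\one\{T>t\}$ times a measure determined by $(X,C)$. So the integral has mean zero given $(X,C)$. In either case $\int f_{P,u}\,dP=EW=H(u)$. \qed

\begin{thebibliography}{99}\small
\bibitem{} Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
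\bibitem{} Beran, R. (1990). Calibrating prediction regions. \emph{J. Amer. Statist. Assoc.} 85, 715--723.
\bibitem{} Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\bibitem{} Cand\`es, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. \emph{J. R. Stat. Soc. B} 85, 24--45.
\bibitem{} Di Nardo, E. and Senato, D. (2006). An umbral setting for cumulants and factorial moments. \emph{European J. Combin.} 27, 394--413.
\bibitem{} Farina, R., Tchetgen Tchetgen, E. J. and Kuchibhotla, A. K. (2025). Doubly robust and efficient calibration of prediction sets for right-censored time-to-event outcomes. arXiv:2501.04615.
\bibitem{} Gui, Y., Hore, R., Ren, Z. and Barber, R. F. (2024). Conformalized survival analysis with adaptive cut-offs. \emph{Biometrika} 111, 459--477.
\bibitem{} Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.
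\bibitem{} Holmes, C. and Marandon, A. (2024). Two-sided conformalized survival analysis. arXiv:2410.24136.
\bibitem{} Mao, L. (2026). Conformal prediction for censored life history data. arXiv:2611.15724.
\bibitem{} Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.
\bibitem{} Qin, J., Piao, J., Ning, J. and Shen, Y. (2024). Conformal predictive intervals in survival analysis: a re-sampling approach. arXiv:2408.06539.
\bibitem{} Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.
\bibitem{} Sesia, M. and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. \emph{Proc. Mach. Learn. Res.} 267, 53989--54029.
\bibitem{} Si, W. and Qiu, H. (2026). Training-set conditionally valid prediction sets with right-censored data. \emph{Lifetime Data Anal.} 32, 33.
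\bibitem{} Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
\bibitem{} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{} Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem{} Wang, Y., Levis, A. W., Yang, S. and Han, L. (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.
\bibitem{} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.
\bibitem{} Yang, S. and Zhao, W. (2026). When does conformal calibration need censoring weights? Cause-of-failure prediction sets under competing risks. arXiv:2610.08602.
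\bibitem{} Yi, M., Xiao, Z., Wang, H. J. and Tang, Y. (2025). Survival conformal prediction under random censoring. \emph{Stat} 14, e70052.
\end{thebibliography}

\end{document}
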